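# Tight Worst-Case Limits of Spatio-Temporal Compression for Deterministic Optimization over Anonymous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether spatio-temporal compression can reduce the total communication of distributed optimization. We consider deterministic algorithms whose nodes follow a common rule, do not know the network size, and receive Laplacian-weighted sums of messages. Encoders, memory and local computation are arbitrary, and real numbers have unlimited precision. Let $d$ be the dimension, $\varepsilon$ the accuracy, $\kappa$ and $\chi$ the condition numbers of the global cost and the network, and $\Lambda$ the ratio of local to global smoothness. Local costs may be nonconvex. Assume $\kappa,\chi\ge100$, $\varepsilon\le\kappa^{-2}$, $d\ge\kappa^7\ln^3(1/\varepsilon)$ and $\Lambda\ge(d\chi)^{10}$. With one scalar per round on switching undirected graphs, we prove that the optimal worst-case number of scalars per node is $\Theta(d\chi\sqrt\kappa\ln\Lambda\ln(1/\varepsilon))$. For fixed, nearly symmetric gossip matrices with signed weights, the same holds with $\sqrt\chi$ in place of $\chi$, and the lower bound also covers sparsifiers and quantizers. Both bounds are attained without compression. Finally, for linear scalarized algorithms on fixed undirected graphs with strongly convex quadratic local costs, we find the exact optimal convergence factor per scalar in every dimension.

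**Keywords:** communication compression; distributed optimization; lower bounds; scalarized compressors

## 1 Introduction

In distributed optimization, agents minimize the average of their private costs by exchanging messages over a network. When the decision vector is long, the relevant cost is the total amount that each agent transmits, which is the message length multiplied by the number of rounds.

The number of rounds is well understood for first-order methods that exchange whole vectors. It scales as $\sqrt{\kappa\chi}\ln(1/\varepsilon)$ on fixed networks [4] and as $\chi\sqrt\kappa\ln(1/\varepsilon)$ on switching networks [5]. When $\kappa$ describes only the global cost, a logarithm of the local smoothness appears in the upper bound [6] and in the lower bounds [7, 8].

Compression shortens the messages [9]. Ren, Wang, Yuan, Su and Shi [1] introduced spatio-temporal (ST) compressors, which may depend on time and are defined by the stability of an associated differential equation. They studied exponentially convergent primal-dual flows with such compressors, including scalarizers [3] that send a single real number. The extended version [2] asks whether convergence can be retained in a way that reduces the communication burden. Since shorter messages cost extra rounds, the decisive issue is whether the *best* compressor, used in the *best* algorithm, lowers the total.

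The existing lower bounds do not settle this.

- The bounds in [4, 5, 7, 8] count rounds under a linear span restriction.
- The bounds in [10, 11] let an adversary choose the compressor.
- The bandwidth bounds in [12], for nonconvex stochastic problems, assume zero-respecting methods and data-independent sparsifiers.
- Bit counting, as in [13], says nothing about a nonlinear scalarizer, since one real number can encode a whole vector. Classical bounds for real messages [14] impose smoothness and exact computation.

In this paper, we answer the question for deterministic anonymous algorithms that communicate through the Laplacian, as the flows of [1] do. For possibly nonconvex local costs, in the regime (2) of large dimension and heterogeneity, we prove that the factors due to dimension, network, conditioning, heterogeneity and accuracy all multiply. Theorem 1 does so for arbitrary scalarizers on switching undirected graphs. Theorem 2 does so for scalarizers, sparsifiers and quantizers on fixed, signed, nearly symmetric gossip matrices. In both cases compression saves at most an absolute constant factor in the worst case. Theorem 3 treats linear scalarized algorithms for quadratics on fixed undirected graphs, and shows that they cannot improve the optimal exponent at all.

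The main new step is a reduction from communication to linear measurements. Let $\nu$ be $\chi$ or $\sqrt\chi$, according to the network class. We construct a network in which $K$ transmitted scalars reveal only $O(K/(\nu\ln\Lambda))$ directions of the average Hessian. In all other directions the average can still be changed, by altering how many nodes of each kind are present, without changing anything that a node has received. We then hide an ill-conditioned chain in those directions.

The chain is a variant of the classical resisting oracle [15]; general linear measurements of matrices are studied in [21]. Joining nodes that have nothing new to tell each other is an idea from dynamic networks [16], and replicating nodes is standard for anonymous networks [17]. Theorem 3 builds on the polynomial method for oblivious algorithms [18, 19]. The upper bounds use the known methods of [4, 6].

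Section 2 gives the model and Section 3 the results. Section 4 applies them to specific compressors, and Section 5 concludes. The proofs are in the Appendices.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm. $\mathbb S^d$ is the space of symmetric matrices with the Frobenius inner product and norm $\|\cdot\|_F$. The vector of ones is $\mathbf 1$. The norm $\|\wedge^rS\|$ of the $r$-th exterior power of $S$ is the product of its $r$ largest singular values.

## 2 Problem Formulation

### 2.1 Distributed Optimization

Agents $i=1,\dots,n$ hold costs $f_i:\mathbb R^d\to\mathbb R$ and seek the minimizer $x^*$ of $f=\frac1n\sum_i f_i$. We use a normalized form of the strongly convex case of Assumption 1 in [1].

**Assumption 1.** The costs satisfy the following conditions.

- i) Each $f_i$ is twice continuously differentiable, $\nabla f_i$ is $\Lambda$-Lipschitz, and $\|\nabla f_i(0)\|\le1$.
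- ii) The global cost satisfies $\kappa^{-1}I\preceq\nabla^2f\preceq I$. □

As in [1], the local costs need not be convex. Communication in round $t$ is described by a matrix $L(t)\in\mathbb R^{n\times n}$. We consider three classes of networks, each containing all sizes $n$.

- **Switching graphs** $\mathcal N_{\rm sw}$. Each $L(t)$ is the Laplacian of an undirected graph with nonnegative weights, and its eigenvalues on $\mathbf 1^\perp$ lie in $[1/\chi,1]$.
- **Fixed graphs** $\mathcal N_{\rm fix}$. These are the constant sequences in $\mathcal N_{\rm sw}$.
- **Fixed signed gossip matrices** $\mathcal N_{\rm sg}$. Here $L(t)=L$, with $L\mathbf 1=L^\top\mathbf 1=0$, $\|L-L^\top\|\le\Lambda^{-1/4}$, and $\chi^{-1}\|x\|^2\le x^\top Lx\le\|x\|^2$ for $x\perp\mathbf 1$. The entries may have either sign.

The last class imposes only spectral conditions and allows a small mismatch between the two directions of a link.

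### 2.2 Distributed Algorithms

**Definition 1.** An *algorithm* runs for $T\ge1$ rounds. For each round it fixes integers $m_t\ge1$ and $l_t\ge0$, and matrices $D_t(c)\in\mathbb R^{d\times m_t}$ indexed by $c\in\{0,1\}^{l_t}$. In round $t$, node $i$ sends bits $c_i(t)\in\{0,1\}^{l_t}$ and reals $u_i(t)\in\mathbb R^{m_t}$, and receives

$$
y_i(t)=\sum_{j=1}^nL_{ij}(t)\,q_j(t),\qquad q_j(t)=D_t(c_j(t))\,u_j(t). \tag{1}
$$

The messages of node $i$ and its final output $\hat x_i$ are arbitrary deterministic functions of $t$, the entire cost $f_i$, and the signals received so far. These functions are the same at all nodes. They may depend on $d,\kappa,\Lambda,\chi,\varepsilon$, but not on $n$.

The *cost* of the algorithm is $K=\sum_t(m_t+l_t)$. It is *$\varepsilon$-accurate* on a class of instances if $(\frac1n\sum_i\|\hat x_i-x^*\|^2)^{1/2}\le\varepsilon$ on each of them. □

An algorithm is *scalarized* if $m_t=1$ and $l_t=0$ for all $t$. In that case $K=T$, and we regard $q_i(t)$ and $y_i(t)$ as scalars. No continuity is required of any rule.

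### 2.3 Communication Compressors

The compressors discussed in [1] have the format (1).

1. The linear scalarizer $\psi(t)\psi(t)^\top x$ sends one real. So does the nonlinear scalarizer $\theta(t)\psi(x,t)$, where $\psi(x,t)$ is any scalar map.
2. The Top-$k$ sparsifier sends $k$ reals and $k\lceil\log_2d\rceil$ bits.
3. The quantizer $\frac12\|x\|_\infty\operatorname{sgn}(x)$ sends one real and at most $2d$ bits.

**Remark 1.** The direct flow and the error-state flow of [1] use the network only through sums of the form (1). Their explicit discretizations from a common initial state are therefore algorithms in the sense of Definition 1. This remains true after adding observers, momentum, error feedback or local optimization. Our results count transmissions, so they concern these discrete implementations. □

## 3 Main Results

Theorems 1 and 2 are stated in the regime

$$
\kappa,\chi\ge100,\qquad 0<\varepsilon\le\kappa^{-2},\qquad d\ge\kappa^7\ln^3(1/\varepsilon),\qquad \Lambda\ge(d\chi)^{10}. \tag{2}
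$$

The exponents are not optimized. Below, $C$ is an absolute constant.

### 3.1 Arbitrary Scalarized Compression over Switching Graphs

**Theorem 1.** *Let (2) hold. For costs satisfying Assumption 1 and networks in $\mathcal N_{\rm sw}$:*

*i) Every $\varepsilon$-accurate scalarized algorithm has*

$$
K>10^{-6}\,d\,\chi\sqrt\kappa\,\ln\Lambda\,\ln(1/\varepsilon).
$$

*This holds even if accuracy is required only for quadratic costs.*

*ii) There is an $\varepsilon$-accurate scalarized algorithm with $K\le C\,d\chi\sqrt\kappa\ln\Lambda\ln(1/\varepsilon)$. It sends uncompressed vectors, one coordinate per round.* □

The network construction also gives a bound for average consensus that does not need (2).

**Corollary 1.** *Let $d\ge1$, $\chi\ge100$ and $0<\varepsilon<1$. For costs $f_i(x)=\frac12\|x-b_i\|^2$ with $\|b_i\|\le1$ and networks in $\mathcal N_{\rm sw}$, the least cost $K$ of an $\varepsilon$-accurate scalarized algorithm satisfies*

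$$
\frac{d\chi}{13}\ln\frac1{60d\varepsilon}\le K\le d\,\lceil\chi\ln(1/\varepsilon)\rceil .\qquad\square
$$

### 3.2 General Compression over Fixed Signed Gossip Matrices

On a fixed network, Chebyshev acceleration replaces $\chi$ by $\sqrt\chi$. The next theorem shows that no compressor of the form (1) improves further on the class $\mathcal N_{\rm sg}$.

**Theorem 2.** *Let (2) hold. For costs satisfying Assumption 1 and networks in $\mathcal N_{\rm sg}$:*

*i) Every $\varepsilon$-accurate algorithm has*

$$
K>10^{-6}\,d\,\sqrt{\kappa\chi}\,\ln\Lambda\,\ln(1/\varepsilon).
$$

*This holds even if accuracy is required only for quadratic costs.*

*ii) There is an $\varepsilon$-accurate scalarized algorithm with $K\le C\,d\sqrt{\kappa\chi}\ln\Lambda\ln(1/\varepsilon)$. It sends uncompressed vectors, one coordinate per round.* □

**Remark 2.** The cost $K$ charges an exact real number no more than a bit. The lower bounds thus also apply to finite-precision messages of the form (1). The upper bounds are stated for real messages only. □

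### 3.3 Linear Scalarized Compression over Fixed Graphs

Now let $f_i(x)=\frac12x^\top H_ix-b_i^\top x$, with $\kappa^{-1}I\preceq H_i\preceq I$ and $\|b_i\|\le1$. Call a scalarized algorithm *linear* if the messages and output of node $i$ are linear in $b_i$ and the received scalars. The coefficients may depend arbitrarily on $t$ and $H_i$. This includes both discretized flows of [1], started at zero, with any linear scalarizer and any gains.

Let $\mathcal E_K$ be the infimum, over linear algorithms of cost $K$, of the worst root-mean-square error for these costs and networks in $\mathcal N_{\rm fix}$.

**Theorem 3.** *Let $d\ge1$ and $\kappa,\chi>1$, and put $\varrho=\frac{\sqrt{\kappa\chi}-1}{\sqrt{\kappa\chi}+1}$. Then*

$$
\frac{\kappa-1}{(\kappa\chi-1)^2}\,\varrho^{K/d+3}\le\mathcal E_K\le2\kappa\,\varrho^{\lfloor K/d\rfloor}.
$$

*In particular, $\lim_{K\to\infty}\mathcal E_K^{1/K}=\varrho^{1/d}$. Uncompressed Chebyshev iteration attains this factor.* □

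**Remark 3.** The restrictions in these theorems matter. If a fixed spanning tree is available for routing, accelerated gradient descent needs only $O(d\sqrt\kappa\ln(\kappa/\varepsilon))$ scalars per link; see [12] for methods based on trees. Independent random compressors are known to save communication in the server model [11], and we prove no bound for randomized algorithms. The hard networks for Theorems 1 and 2 are dense and very large. □

## 4 Examples

Assume (2) and write $Q=\sqrt\kappa\ln\Lambda\ln(1/\varepsilon)$. Dividing the bounds of Section 3 by the cost of one round gives Table 1. Each entry holds however the compressor is built into an algorithm of Definition 1.

| Compressor | Networks | Rounds required |
|---|---|---|
| Any scalarizer | $\mathcal N_{\rm sw}$ | $\Omega(d\chi Q)$ |
| Any scalarizer | $\mathcal N_{\rm sg}$ | $\Omega(d\sqrt\chi\,Q)$ |
| Top-$k$ sparsifier | $\mathcal N_{\rm sg}$ | $\Omega\big(d\sqrt\chi\,Q/(k\ln d)\big)$ |
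| Uniform quantizer | $\mathcal N_{\rm sg}$ | $\Omega(\sqrt\chi\,Q)$ |

*Table 1: Worst-case numbers of rounds under Assumption 1 and (2).*

## 5 Conclusions

In the three deterministic anonymous models of Section 3, the best compressed algorithm needs as much communication in the worst case as an uncompressed one. This holds up to an absolute constant in Theorems 1 and 2, under (2), and with the exact exponent in Theorem 3. We leave open whether the product bounds hold for randomized algorithms, and whether they hold for nonlinear algorithms when every local cost has condition number $\kappa$.

## Appendices

### A. A Chain That Avoids Growing Subspaces

**Lemma 1.** *Let $\kappa\ge100$, $k\ge1$, $d\ge28800\kappa^5k^3$ and $z=2+10/\kappa$. Subspaces $\{0\}=\mathcal U_0\subseteq\dots\subseteq\mathcal U_k$ of $\mathbb S^d$, with $\dim\mathcal U_j-\dim\mathcal U_{j-1}\le d/8$, are revealed adaptively, one at a time. On seeing $\mathcal U_j$, one can choose $\Delta_j\perp\mathcal U_j$ with $\|\Delta_j\|_F\le\sqrt2$ so that $H_j=zI-\sum_{i\le j}\Delta_i$ and $x_j=H_j^{-1}\mathbf e_1$ satisfy*

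$$
\tfrac9\kappa I\preceq H_j\preceq4.2I\quad(0\le j\le k),\qquad \|x_k-x_{k-1}\|\ge\tfrac12\kappa^{-1/2}e^{-4k/\sqrt\kappa}.
$$

*Proof.* Put $\delta=\sqrt{288k/d}$, so that $k\delta\le\kappa^{-5/2}/10$. Let $v_0=\mathbf e_1$, $x_{-1}=0$ and $\mathcal O_0=\{0\}$. For $j\ge1$ let

$$
\mathcal O_j=\mathcal U_j+\{x_{j-1}u^\top+ux_{j-1}^\top:u\in\mathbb R^d\}.
$$

Let $M_j$ be the sum of the squares of the matrices in an orthonormal basis of $\mathcal O_j$. Then $M_j\succeq0$ and $\operatorname{tr}M_j=\dim\mathcal O_j\le2kd$.

*Construction.* We choose orthonormal vectors $v_j$ with $v_j^\top M_jv_j\le12k$; this holds for $j=0$. At stage $j\ge1$, put $X(v)=v_{j-1}v^\top+vv_{j-1}^\top$. Let $\mathcal Z$ be the orthogonal complement of $\mathcal O_{j-1}$ in $\mathcal O_{j-1}+\mathcal U_j$, so that $\dim\mathcal Z\le d/8$. The conditions

$$
v\perp v_0,\dots,v_{j-1},x_{j-2},x_{j-1},\qquad X(v)\perp\mathcal Z
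$$

define a subspace of dimension at least $d/2$. Let $\Pi$ be the orthogonal projection onto $\mathcal O_{j-1}$. A uniformly random unit vector $v$ in this subspace satisfies

$$
\mathbb E\,v^\top M_jv\le4k,\qquad \mathbb E\|\Pi X(v)\|_F^2\le\tfrac8d\,v_{j-1}^\top M_{j-1}v_{j-1}\le\delta^2/3.
$$

By Markov's inequality, some such vector $v_j$ has $v_j^\top M_jv_j\le12k$ and $\|\Pi X(v_j)\|_F\le\delta$. Set $Y_j=\Pi X(v_j)$ and $\Delta_j=X(v_j)-Y_j$. Then $\|\Delta_j\|_F\le\sqrt2$ and $\Delta_j\perp\mathcal O_{j-1}+\mathcal U_j$. In particular, $\Delta_jx_{j-2}=0$.

*Spectrum.* The matrix $J_j=\sum_{i=1}^j(v_{i-1}v_i^\top+v_iv_{i-1}^\top)$ represents the adjacency matrix of a path, so $\|J_j\|\le2$. Since $H_j=zI-J_j+\sum_{i\le j}Y_i$, the spectral bounds follow. For $G_j=H_j^{-1}$ we also get

$$
\|G_j\|\le\kappa/9,\qquad \|G_j-(zI-J_j)^{-1}\|\le\kappa^{-1/2}/900.
$$

Write $z=\lambda+\lambda^{-1}$ with $\lambda>1$. Then $\ln\lambda\le\sqrt{10/\kappa}$ and $1-\lambda^{-2}\ge3\kappa^{-1/2}$. By Cramer's rule for the path,

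$$
\gamma_j:=v_j^\top(zI-J_j)^{-1}v_j=\frac{\lambda^{j+1}-\lambda^{-j-1}}{\lambda^{j+2}-\lambda^{-j-2}}\ge\frac1z>0.47,\qquad \prod_{j=0}^{k-1}\gamma_j\ge(1-\lambda^{-2})\lambda^{-k}.
$$

*Displacement.* Let $r_j=H_j(x_j-x_{j-1})$, so that $r_0=v_0$. For $j\ge1$,

$$
r_j=\Delta_jx_{j-1}=\Delta_j(x_{j-1}-x_{j-2})=a_jv_j-Y_jG_{j-1}r_{j-1},\qquad a_j:=v_{j-1}^\top G_{j-1}r_{j-1}.
$$

Put $a_0=1$. We claim that $a_j>0$ and $\|r_j-a_jv_j\|\le\kappa\delta a_j$. If this holds for $j-1$, then

$$
\frac{a_j}{a_{j-1}}\ge\gamma_{j-1}-\frac{\kappa^{-1/2}}{900}-\frac{\kappa^2\delta}{9}\ge\gamma_{j-1}\Big(1-\frac{\kappa^{-1/2}}{20}\Big)\ge0.4.
$$

Hence $\|Y_jG_{j-1}r_{j-1}\|\le\frac29\kappa\delta a_{j-1}\le\kappa\delta a_j$, which proves the claim. Multiplying the ratios gives $a_k\ge3\kappa^{-1/2}e^{-4k/\sqrt\kappa}$. Finally, $\|x_k-x_{k-1}\|\ge\|r_k\|/4.2\ge a_k/6$. ∎

### B. Networks That Conceal the Average

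Fix $p\ge1$ and a cost $f_\xi$ for each $\xi\in\{\pm1\}^p$. We first run the algorithm on a finite probability space with positive rational probabilities, whose points are called *types*. A type $\omega$ has a label $\xi(\omega)$, uniformly distributed on $\{\pm1\}^p$, and holds the cost $f_{\xi(\omega)}$.

An adversary supplies the signals received by each type, and the algorithm determines its messages. Supplying one scalar coordinate of $y(t)$ to all types is a *step*. The adversary may split types during the run, in which case the new types inherit all previously defined functions.

A real function $g$ of the type is *invisible* if $\mathbb Eg=0$ and $\mathbb E[gy]=0$ for every signal $y$ supplied so far. We maintain a function $h$, called the *tilt*, which starts at zero. After any step, including the last, we may add rational-valued invisible functions to $h$.

**Lemma 2.** *Let $\chi\ge100$, and consider an algorithm of cost $K$ in one of two cases.*

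- *a) It is scalarized and the class is $\mathcal N_{\rm sw}$. Put $\nu=\chi$, $\eta=1$ and $N=p$.*
- *b) The class is $\mathcal N_{\rm sg}$ and $\Lambda\ge\chi^4$. Put $\nu=\sqrt\chi$, $\eta=\Lambda^{-1/4}$ and $N=p+dK$.*

*The adversary can supply the signals and maintain a matrix $S$ with $p$ columns, initially $I_p$, so that the following hold whatever additions are made to $h$.*

- *P1) Each step increases $S^\top S$ by a positive semidefinite matrix of rank at most one.*
- *P2) At the end, $\|\wedge^rS\|\le\chi^re^{111K/\nu}$ for $1\le r\le p$.*
- *P3) At any time and for any $\theta\in\mathbb R^p$, there are rational-valued invisible functions $g$ with $\|g\|_\infty\le2\sqrt N\|S\theta\|$ and $\mathbb E[g\xi]$ arbitrarily close to $\theta$.*
- *P4) If the final tilt has $\|h\|_\infty\le\eta/10$, then some network in the class realizes the run. A fraction $(1+h(\omega))\mathbb P(\omega)$ of its nodes have type $\omega$, and each node receives exactly the signals supplied to its type.*

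#### Proof of case a)

Fix a rational $\alpha\in[10/\chi,11/\chi]$. Initially the types are the labels. Each type also carries a vector $\zeta_t\in\mathbb R^p$, with $\zeta_0=\xi$.

*The signals.* Let $q$ be the message in round $t$, and put $\bar q=\mathbb E[(1+h)q]$. The functions $\upsilon$ that satisfy $\mathbb E[(1+h)\upsilon]=0$ and vanish where $q=\bar q$ form a subspace defined by rational equations. It contains $\frac34(q-\bar q)$. It therefore contains a rational-valued function

$$
\upsilon=\gamma\,(q-\bar q),\qquad \gamma(\omega)\in[\tfrac12,1].
$$

Split each type into a *listener*, with conditional probability $\alpha$, and a non-listener. Supply $y(t)=\upsilon/2$ to the listeners and $y(t)=0$ to the others. Then

$$
\mathbb E[(1+h)y(t)]=0, \tag{3}
$$

and later additions to $h$ preserve (3).

Choose a unit vector $w$ whose span contains $\mathbb E[\upsilon\zeta_{t-1}]$. Put $\zeta_t=(I-ww^\top)\zeta_{t-1}$ on the listeners and $\zeta_t=\zeta_{t-1}$ elsewhere. Update

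$$
S_t=(I-\alpha ww^\top)^{-1}S_{t-1}.
$$

*P1) and P2).* The new factor has one eigenvalue $(1-\alpha)^{-1}$, and its other eigenvalues are $1$. This gives P1) and

$$
\|\wedge^rS_K\|\le(1-\alpha)^{-K}\le e^{13K/\chi}. \tag{4}
$$

*P3).* Let $g_t=\langle S_t\theta,\zeta_t\rangle$. The conditional mean of $\zeta_t$, given the type before the split, is $(I-\alpha ww^\top)\zeta_{t-1}$. Hence $g_t$ is a martingale with $g_0=\langle\theta,\xi\rangle$. It follows that $\mathbb Eg_t=0$ and $\mathbb E[g_t\xi]=\theta$. Moreover,

$$
\mathbb E[g_t\,y(t)]=\tfrac\alpha2\big\langle S_t\theta,(I-ww^\top)\mathbb E[\upsilon\zeta_{t-1}]\big\rangle=0.
$$

By the martingale property, $g_t$ is also orthogonal to all earlier signals, so it is invisible. Since $\|\zeta_t\|\le\sqrt p$, we have $\|g_t\|_\infty\le\sqrt p\|S_t\theta\|$. Invisibility is a system of rational linear equations, so its rational solutions are dense. This proves P3).

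*P4).* Choose $n$ so that the required numbers of nodes are integers. For round $t$, group the nodes by their type before the split in that round. Use the sum of two weighted graphs:

- within a group of size $n'$, join every pair with weight $1/(2n')$;
- join any two listeners $i,j$ with weight $\gamma_i\gamma_j/(2\Gamma)$, where $\Gamma$ is the sum of $\gamma$ over the set $G$ of listeners.

By induction on $t$, all nodes in a group send the same message, so the first graph contributes nothing to $L(t)q$. By (3), the $\gamma$-weighted mean of $q$ over $G$ is $\bar q$. Thus $L(t)q$ equals $\gamma_i(q_i-\bar q)/2$ at a listener $i$ and zero elsewhere, as required.

It remains to check the spectrum. Let $P$ average within the groups. For $x\in\mathbb R^n$, let $c$ be its $\gamma$-weighted mean over $G$. Then

$$
2x^\top L(t)x=\|x-Px\|^2+\sum_{i\in G}\gamma_i(x_i-c)^2\le2\|x\|^2.
$$

Since $\|h\|_\infty\le0.1$, at least a fraction $0.8\alpha$ of every group listens. Writing $\|\cdot\|_G$ for the norm of the restriction to $G$, we obtain

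$$
\sqrt{0.8\alpha}\,\|Px-c\mathbf 1\|\le\|Px-c\mathbf 1\|_G\le\|x-Px\|+\|x-c\mathbf 1\|_G\le\sqrt{6x^\top L(t)x}.
$$

For $x\perp\mathbf 1$ this gives $\|x\|^2\le\|x-c\mathbf 1\|^2\le(2+7.5/\alpha)\,x^\top L(t)x\le\chi\,x^\top L(t)x$. ∎

#### Proof of case b)

The types are the points $\omega\in\{\pm1\}^N$ with uniform probability, and $\xi=(\omega_1,\dots,\omega_p)$. Functions of the type have inner product $\langle g,g'\rangle=\mathbb E[gg']$. Put

$$
\rho=\frac{\sqrt\chi-2}{\sqrt\chi+2},\qquad \zeta=\rho+\rho^{-1},\qquad a=\frac1{2(\zeta+2)}.
$$

Then $a(\zeta-2)=2/\chi$, $\ln(1/\rho)\le5/\sqrt\chi$ and $(1-\rho)^{-1}\le0.3\sqrt\chi$.

*The signals.* Apply Gram–Schmidt to the constant function and the successive scalar coordinates of the messages $q(t)$, skipping dependent ones. This produces orthonormal mean-zero functions $\phi_1,\phi_2,\dots$, at most $dK$ in number. When $\phi_s$ appears, define

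$$
\beta_s=\zeta\phi_s-\sum_{j<s}\langle\phi_s,\omega_{p+j}\rangle\phi_j.
$$

Inductively, $\phi_s$ and $\beta_s$ depend only on $\omega_1,\dots,\omega_{p+s-1}$. Choose a rational-valued mean-zero function $\tilde\beta_s$ of these coordinates with $\|\tilde\beta_s-\beta_s\|\le\epsilon_0$. Here $\epsilon_0>0$ is sufficiently small in terms of $N,\zeta,\eta$.

Set $\tilde L1=0$ and $\tilde L\phi_s=a(\tilde\beta_s-\omega_{p+s})$, and extend linearly. For a message coordinate $q$, supply

$$
y=\tilde Lq-\mathbb E[h\tilde Lq]. \tag{5}
$$

If $s$ functions have appeared so far, this signal depends only on $\omega_1,\dots,\omega_{p+s}$, which continues the induction. A mean-zero function is invisible exactly when it is orthogonal to all $\tilde\beta_j-\omega_{p+j}$ constructed so far. Hence later additions to $h$ do not change the right side of (5).

*P1) and P3).* Given $\theta$, define a linear function $g=\sum_{i\le p+s}g_i\omega_i$ by

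$$
(g_1,\dots,g_p)=\theta,\qquad g_{p+j}=\langle g,\beta_j\rangle\quad(1\le j\le s). \tag{6}
$$

This is a recursion, since $\langle g,\beta_j\rangle$ involves only earlier coefficients. Let $S\theta$ be the coefficient vector of $g$. Each step appends at most one row to $S$, which gives P1).

Replacing $\beta_j$ by $\tilde\beta_j$ in (6) gives an invisible function with $\mathbb E[g\xi]=\theta$. Since $\|\beta_j\|\le\zeta+1$ and $\|S\theta\|\ge\|\theta\|$, its coefficient vector has norm at most $1.5\|S\theta\|$ when $\epsilon_0$ is small. Its supremum norm is then at most $1.5\sqrt N\|S\theta\|$. Rational approximation of $\theta$ proves P3).

*P4).* At the end of the run, define $Vg=\sum_j\langle g,\phi_j\rangle\omega_{p+j}$, so that $\|V\|\le1$. Let $L_0=a(\zeta I-V-V^*)$ on mean-zero functions, and let $L_01=0$. This operator is symmetric, and its nonzero eigenvalues lie in $[2/\chi,1/2]$.

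Because $\phi_j\perp\omega_{p+i}$ for $i\ge j$, we have $L_0\phi_j=a(\beta_j-\omega_{p+j})$. We can therefore extend $\tilde L$ to all functions by

$$
\tilde L=L_0+a\sum_j(\tilde\beta_j-\beta_j)\langle\phi_j,\cdot\rangle,
$$

and $\|\tilde L-L_0\|\le\eta/10$ for small $\epsilon_0$.

With the final tilt, let $Lg=\tilde Lg-\mathbb E[h\tilde Lg]$. This operator reproduces (5), and satisfies $L1=0$ and $\mathbb E[(1+h)Lg]=0$. Write $\langle g,g'\rangle_h=\mathbb E[(1+h)gg']$. If $g$ and $g'$ are orthogonal to $1$ in this inner product, then

$$
\big|\langle g',Lg\rangle_h-\langle g',L_0g\rangle\big|=\big|\langle g',(\tilde L-L_0)g\rangle+\mathbb E[hg'\tilde Lg]\big|\le\tfrac\eta4\|g\|_h\|g'\|_h.
$$

The variance of such a $g$ under the uniform law lies between $\|g\|_h^2/1.1$ and $\|g\|_h^2/0.9$. As $\eta\le1/\chi$, it follows that

$$
\chi^{-1}\|g\|_h^2\le\langle g,Lg\rangle_h\le\|g\|_h^2,
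$$

and that $L$ differs from its adjoint for $\langle\cdot,\cdot\rangle_h$ by at most $\eta/2$ in norm.

Now take $n$ nodes with the required proportions. Let the gossip matrix act as $L$ on vectors that are constant on each type, and as $I/2$ on their orthogonal complement. This matrix belongs to $\mathcal N_{\rm sg}$ and realizes the run.

*P2).* Let $A$ be the restriction of $V$ to the span of $\omega_1,\dots,\omega_{p+s}$, with $s$ taking its final value. It is a strictly lower triangular contraction. Recursion (6) reads $g=\theta+\zeta Ag-A^2g$, with $\theta$ padded by zeros. Thus

$$
S\theta=(I-\rho A)^{-1}(I-\rho^{-1}A)^{-1}\theta. \tag{7}
$$

We first show that $\tau:=\|A\|_F^2\le3K$. Let $\hat\omega_i$ be the projection of $\omega_i$ onto the span of $1$ and all message coordinates. Then

$$
\tau=\mathbb E\|\hat\omega\|^2=\mathbb E[\hat\omega^\top\omega].
$$

The vector $\hat\omega\in\mathbb R^N$ is a fixed affine function of the messages of the type. Put $M=\sum_tm_t$ and $B=\sum_tl_t$. By (1), once its $B$ bits $c$ are specified, $\hat\omega$ lies in a subspace of dimension at most $M+1$. Let $P_c$ project onto this subspace. Cauchy–Schwarz gives $\tau\le\mathbb E\max_c\|P_c\omega\|^2$.

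For a standard Gaussian vector $Z$, the inequality $\cosh u\le e^{u^2/2}$ gives

$$
\mathbb Ee^{\|P_c\omega\|^2/4}=\mathbb Ee^{\omega^\top P_cZ/\sqrt2}\le\mathbb Ee^{\|P_cZ\|^2/4}\le2^{(M+1)/2}.
$$

By Jensen's inequality and $M\ge1$, we get $\tau\le4\ln\big(2^B2^{(M+1)/2}\big)\le3K$.

Next consider the matrix polynomial $F(w)=\wedge^r(I-wA)^{-1}$ in the complex variable $w$. On $|w|=\rho$ we have $\|F(w)\|\le(1-\rho)^{-r}$. For a second bound we use the argument behind Carleman's resolvent inequality. Since $I-wA$ is triangular with unit diagonal, its singular values $\sigma_i$ satisfy

$$
\sum_i(\sigma_i^2-1-\ln\sigma_i^2)=|w|^2\tau.
$$

Every summand is nonnegative. Keeping those of the $r$ smallest singular values gives $\ln\|F(w)\|\le(r+|w|^2\tau)/2$.

Apply Hadamard's three-circles theorem with radii $\rho<\rho^{-1}\le e\rho$. The outer circle has weight $2\ln(1/\rho)\le10/\sqrt\chi\le1$. Together with (7), this yields

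$$
\ln\|\wedge^rS\|\le2r\ln\frac1{1-\rho}+\frac5{\sqrt\chi}(r+3e^2K)\le r\ln\chi+\frac{111K}{\sqrt\chi}.\qquad\blacksquare
$$

### C. Proofs of Theorems 1.i) and 2.i) and Corollary 1

Take $\nu,\eta,N$ from the relevant case of Lemma 2. Suppose that an $\varepsilon$-accurate algorithm has

$$
K\le10^{-6}\,d\,\nu\sqrt\kappa\,\ln\Lambda\,\ln(1/\varepsilon).
$$

Set

$$
k=\big\lfloor\tfrac1{16}\sqrt\kappa\ln(1/\varepsilon)\big\rfloor,\qquad d_0=\lfloor d/8\rfloor,\qquad R=\Lambda^{1/4},\qquad \sigma=\Lambda/d.
$$

By (2), Lemma 1 applies, and $kd_0\ge d\sqrt\kappa\ln(1/\varepsilon)/180$.

Identify $\mathbb S^d$ isometrically with $\mathbb R^p$, where $p=d(d+1)/2$, and use the costs

$$
f_\xi(x)=\tfrac1{10}\,x^\top(zI-\sigma\xi)x-\tfrac15\,\mathbf e_1^\top x.
$$

They satisfy Assumption 1.i), because $\|\xi\|_F\le d$. Under the tilt $h$, their average Hessian is $\frac15(zI-\sigma\mathbb E[h\xi])$.

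*Step 1: recording the revealed directions.* During the run, maintain a subspace $\mathcal U$, initially zero, such that

$$
\|S\theta\|\le R\|\theta\|\qquad\text{for all }\theta\perp\mathcal U. \tag{8}
$$

If a step violates (8), add to $\mathcal U$ a top unit eigenvector of the quadratic form $S^\top S$ restricted to $\mathcal U^\perp$. By P1) and eigenvalue interlacing, one such vector restores (8).

When $\dim\mathcal U$ reaches $jd_0$ for some $1\le j<k$, present $\mathcal U_j=\mathcal U$ to Lemma 1 and obtain $\Delta_j$. By P3) and (8), we can then add to $h$ a rational-valued invisible function $g_j$ such that $\sigma\mathbb E[g_j\xi]$ is as close to $\Delta_j$ as we wish, and

$$
\|g_j\|_\infty\le3\sqrt N\,R/\sigma. \tag{9}
$$

*Step 2: counting the directions.* Let $u_1,\dots,u_r$ be all the vectors added to $\mathcal U$. When $u_i$ was added, it was orthogonal, in the quadratic form of that moment, to all vectors added later. By P1), the final matrix $S$ therefore satisfies

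$$
\|S(u_i+v)\|>R\qquad\text{for all }v\in\operatorname{span}(u_{i+1},\dots,u_r).
$$

Gram–Schmidt in reverse order gives $\|\wedge^rS\|\ge R^r$. Since $\ln(R/\chi)\ge0.15\ln\Lambda$, property P2) implies

$$
r\le\frac{740K}{\nu\ln\Lambda}<kd_0.
$$

After the last step, present the final $\mathcal U$ as each remaining $\mathcal U_j$, up to $j=k$. The dimension increments are still at most $d_0$. We obtain the remaining $\Delta_j$ and $g_j$ in the same way, and (9) holds for them.

*Step 3: two indistinguishable instances.* Let $h'=g_1+\dots+g_{k-1}$ and $h''=h'+g_k$. Both are permitted final tilts for the same signals, since $g_k$ is added after the last step.

We have $k\le d$ and $N\le2d^3\chi\ln\Lambda$. By (2), $d^{3.5}\chi^{0.5}\le\chi^{-3}\Lambda^{0.35}$ and $\sqrt{\ln\Lambda}\le\Lambda^{0.15}$. So (9) bounds the supremum norm of both tilts by

$$
4.3\,d^{3.5}\chi^{0.5}\sqrt{\ln\Lambda}\,\Lambda^{-3/4}\le\Lambda^{-1/4}/10\le\eta/10.
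$$

By P4), each tilt gives an actual network in the class. The two average Hessians can be made arbitrarily close to $H_{k-1}/5$ and $H_k/5$, so both instances satisfy Assumption 1.ii). Lemma 1 and $\varepsilon\le\kappa^{-2}$ give

$$
\|x_k-x_{k-1}\|\ge\tfrac12\kappa^{-1/2}\varepsilon^{1/4}\ge\tfrac12\sqrt\varepsilon\ge50\varepsilon.
$$

With sufficiently fine approximations, the two minimizers are thus more than $3\varepsilon$ apart.

On the other hand, each type has the same output $\hat x$ in both instances, and $1+h',\,1+h''\ge0.9$. Accuracy gives $\mathbb E\|\hat x-x^*\|^2\le\varepsilon^2/0.9$ for each of the two minimizers. They are therefore less than $3\varepsilon$ apart, a contradiction. ∎

*Proof of Corollary 1.* Use case a) of Lemma 2 with $p=d$ and $f_\xi(x)=\frac12\|x-\xi/\sqrt d\|^2$, keeping $h=0$ during the run. By (4) with $r=d$, some unit vector $u$ has $\|Su\|\le e^{13K/(d\chi)}$. Apply P3) to

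$$
\theta=\frac{e^{-13K/(d\chi)}}{20\sqrt d}\,u
$$

to obtain $g$ with $\|g\|_\infty\le0.1$. The tilts $0$ and $g$ give instances with the same output for each type. The distance between their minimizers is arbitrarily close to $e^{-13K/(d\chi)}/(20d)$. As in Step 3, it is at most $3\varepsilon$, which proves the lower bound.

For the upper bound, apply $x\leftarrow(I-L(t))x$ to each coordinate for $\lceil\chi\ln(1/\varepsilon)\rceil$ rounds. ∎

### D. Proofs of Theorems 1.ii) and 2.ii)

We use accelerated gradient tracking with repeated mixing, as in [6], and verify it for our network classes. For a stacked vector $\mathbf x$, write $\bar x$ for its average, $\mathbf x_\perp$ for its deviation from the average, and $|\mathbf x|^2=\frac1n\sum_i\|x_i\|^2$.

*Mixing.* We need an operation $\operatorname{Mix}$ that preserves $\bar x$ and multiplies $|\mathbf x_\perp|$ by at most $\Lambda^{-5}$. On $\mathcal N_{\rm sw}$, apply $I-L(t)$ to each coordinate for $\lceil5\chi\ln\Lambda\rceil$ rounds.

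On $\mathcal N_{\rm sg}$, let $X=((\chi+1)I-2\chi L)/(\chi-1)$ and $m=\lceil\sqrt\chi\rceil$. On $\mathbf 1^\perp$ we have $X=X_0+Y$, where $X_0$ is symmetric, $\|X_0\|\le1$ and $\|Y\|\le2\Lambda^{-1/4}$. Let $T_j$ be the Chebyshev polynomials. The differences $Z_j=T_j(X)-T_j(X_0)$ satisfy

$$
Z_0=0,\qquad Z_1=Y,\qquad Z_{j+1}=2X_0Z_j-Z_{j-1}+2YT_j(X).
$$

The Chebyshev polynomial of the second kind of degree $i$ is bounded by $i+1$ on $[-1,1]$. Solving the recurrence therefore gives, for $j\le m$,

$$
\|Z_j\|\le2m^2\|Y\|\max_{i\le m}\|T_i(X)\|.
$$

By (2), $2m^2\|Y\|\le0.01$, so $\|T_m(X)\|\le1.02$ on $\mathbf 1^\perp$. Also $T_m(\frac{\chi+1}{\chi-1})\ge e^2/2$. Thus $T_m(X)/T_m(\frac{\chi+1}{\chi-1})$ preserves averages and contracts deviations by a factor $1/3$. Repeat it $\lceil5\ln\Lambda\rceil$ times.

In both cases $\operatorname{Mix}$ costs $O(d\nu\ln\Lambda)$ scalars.

*Iteration.* Let $\nabla F(\mathbf w)$ stack the vectors $\nabla f_i(w_i)$. Start from $\mathbf x^{-1}=\mathbf x^0=\mathbf w^0=\mathbf g^{-1}=0$, read $\nabla F(\mathbf w^{-1})$ as zero, and iterate

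$$
\begin{aligned}
\mathbf g^k&=\operatorname{Mix}\big(\mathbf g^{k-1}+\nabla F(\mathbf w^k)-\nabla F(\mathbf w^{k-1})\big),\\
\mathbf x^{k+1}&=\operatorname{Mix}(\mathbf w^k-\mathbf g^k),\\
\mathbf w^{k+1}&=\mathbf x^{k+1}+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(\mathbf x^{k+1}-\mathbf x^k).
\end{aligned}
$$

The averages follow Nesterov's method for $f$, with a gradient error of norm at most $\Lambda|\mathbf w^k_\perp|$. Put

$$
v^k=\bar x^{k-1}+\sqrt\kappa(\bar x^k-\bar x^{k-1}),\qquad \Phi_k=f(\bar x^k)-f(x^*)+\tfrac1{2\kappa}\|v^k-x^*\|^2.
$$

An exact Nesterov step multiplies $\Phi_k$ by at most $1-\kappa^{-1/2}$ [20, Chapter 4]. Since $\sqrt{f-f(x^*)}$ is $2^{-1/2}$-Lipschitz, $\sqrt{\Phi_{k+1}}$ is $1$-Lipschitz in $\bar x^{k+1}$. Hence

$$
\sqrt{\Phi_{k+1}}\le\Big(1-\frac1{2\sqrt\kappa}\Big)\sqrt{\Phi_k}+\Lambda|\mathbf w^k_\perp|. \tag{10}
$$

Let $\gamma=1-1/(4\sqrt\kappa)$. We show by induction that

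$$
\sqrt{\Phi_k}\le\sqrt\kappa\,\gamma^k,\qquad |\mathbf x^k_\perp|\le\Lambda^{-2}\gamma^k,\qquad |\mathbf g^{k-1}_\perp|\le\Lambda^{-2}\gamma^k.
$$

The case $k=0$ follows from $\|\nabla f(0)\|\le1$. Suppose the bounds hold up to $k$. Then $|\mathbf w^k_\perp|\le4\Lambda^{-2}\gamma^k$. Since $\bar w^k$ is a convex combination of $\bar x^k$ and $v^k$,

$$
|\mathbf w^k-\mathbf 1\otimes x^*|\le2\kappa\gamma^k. \tag{11}
$$

Consequently $|\nabla F(\mathbf w^k)-\nabla F(\mathbf w^{k-1})|\le5\Lambda\kappa\gamma^k$. The contraction by $\Lambda^{-5}$ gives the last two bounds for $k+1$, and (10) gives the first.

By (11), it suffices to output $\mathbf w^k$ with $k=\lceil4\sqrt\kappa\ln(2\kappa/\varepsilon)\rceil$. This is $O(\sqrt\kappa\ln(1/\varepsilon))$ under (2). ∎

### E. Proof of Theorem 3

*Lower bound.* Fix a linear algorithm with worst error $\mathcal E$. For $s\in(0,1)$, put

$$
\lambda(s)=s+\frac{1-s}{\chi},\qquad m(s)=s+\frac{1-s}{\kappa\chi},\qquad \pi=\frac s{\lambda(s)}.
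$$

When $\pi$ is rational, take the complete graph with $L=\lambda(s)(I-\frac1n\mathbf 1\mathbf 1^\top)$, which belongs to $\mathcal N_{\rm fix}$. Give a fraction $\pi$ of the nodes the Hessian $I$ and the others $I/\kappa$. Give every node the same unit vector $b$. Then $x^*=(\lambda/m)b$.

Let $\delta_t$ be the message of the first group minus that of the second in round $t$. The groups receive $\frac{1-s}\chi\delta_t$ and $-s\delta_t$, respectively. By linearity, $\delta=(\delta_1,\dots,\delta_K)$ satisfies

$$
\delta=Bb+N(s)\delta,
$$

where $B$ is constant and $N(s)$ is strictly lower triangular and affine in $s$. The first group outputs $X(s)b$, where

$$
X(s)=X_0+\tfrac{1-s}{\chi}\,W(I-N(s))^{-1}B
$$

for constant matrices $X_0$ and $W$.

Let $E(s)=s\,(m(s)X(s)-\lambda(s)I)$. Since $s\le\sqrt\pi$ and $m\le1$, accuracy for all unit $b$ gives $\|E(s)\|\le\mathcal E$. By continuity, this holds on all of $[0,1]$.

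Because $\det(I-N(s))=1$, the Schur complement formula gives

$$
\det E(s)=s^d\det\begin{pmatrix}I-N(s)&B\\-m(s)\frac{1-s}\chi W&m(s)X_0-\lambda(s)I\end{pmatrix}.
$$

So $\det E$ is a polynomial of degree at most $K+3d$, bounded in absolute value by $\mathcal E^d$ on $[0,1]$.

At $s_0=-1/(\kappa\chi-1)$ we have $m(s_0)=0$, and therefore

$$
|\det E(s_0)|=\Big(\frac{\kappa-1}{(\kappa\chi-1)^2}\Big)^d.
$$

By Chebyshev's extremal inequality, a polynomial of degree at most $j$ that is bounded by $1$ on $[0,1]$ has absolute value at most $T_j(1-2s_0)\le\varrho^{-j}$ at $s_0$. Taking $j=K+3d$ and then $d$-th roots proves the lower bound.

*Upper bound.* Let $\mathbf H=\operatorname{diag}(H_1,\dots,H_n)$ and $\mathbf A=\mathbf H^{-1}(L\otimes I_d)$. The matrix $\mathbf A$ is self-adjoint for the inner product $\frac1n\mathbf x^\top\mathbf H\mathbf x'$. Its kernel is the consensus subspace, and its other eigenvalues lie in $[1/\chi,\kappa]$.

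In this inner product, the vector $\mathbf x^0=(H_i^{-1}b_i)_i$ has norm at most $\sqrt\kappa$, and its projection onto the kernel is $\mathbf 1\otimes x^*$. Let $P$ be the Chebyshev polynomial of degree $j=\lfloor K/d\rfloor$ for $[1/\chi,\kappa]$, normalized by $P(0)=1$. Then $|P|\le2\varrho^j$ on that interval. A linear algorithm computes $P(\mathbf A)\mathbf x^0$ with $jd\le K$ scalars per node, and its root-mean-square error is at most $2\kappa\varrho^j$. ∎

## References

[1] Z. Ren, L. Wang, D. Yuan, H. Su, G. Shi. Spatio-temporal communication compression in distributed prime-dual flows. arXiv:2408.02332, 2024.

[2] Z. Ren, L. Wang, X. Yi, X. Wang, D. Yuan, T. Yang, Z. Wu, G. Shi. Distributed optimization by network flows with spatio-temporal compression. arXiv:2409.00002, 2024.

[3] L. Wang, Z. Ren, D. Yuan, G. Shi. Distributed solvers for network linear equations with scalarized compression. arXiv:2401.06332, 2024.

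[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[5] D. Kovalev, E. Gasanov, A. Gasnikov, P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. NeurIPS, 2021.

[6] H. Ye, L. Luo, Z. Zhou, T. Zhang. Multi-consensus decentralized accelerated gradient descent. *J. Mach. Learn. Res.* 24, 2023.

[7] D. A. Kovalev, A. B. Kupavskii, A. V. Rogozin, D. V. Yarmoshik. On the complexity of decentralized optimization via global function parameters. *Uspekhi Mat. Nauk* 81(3), 2026.

[8] D. Yarmoshik, M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.

[9] A. Koloskova, S. U. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. ICML, 2019.

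[10] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665, 2022.

[11] Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? arXiv:2305.16297, 2023.

[12] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

[13] J. N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity* 3, 1987.

[14] Z.-Q. Luo, J. N. Tsitsiklis. On the communication complexity of distributed algebraic computation. *J. ACM* 40, 1993.

[15] A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[16] F. Kuhn, N. Lynch, R. Oshman. Distributed computation in dynamic networks. STOC, 2010.

[17] J. M. Hendrickx, A. Olshevsky, J. N. Tsitsiklis. Distributed anonymous discrete function computation. *IEEE Trans. Automat. Control* 56, 2011.

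[18] Y. Arjevani, S. Shalev-Shwartz, O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *J. Mach. Learn. Res.* 17, 2016.

[19] Y. Arjevani, O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. NeurIPS, 2016.

[20] A. d'Aspremont, D. Scieur, A. Taylor. Acceleration methods. *Found. Trends Optim.* 5, 2021.

[21] P. Kacham, D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
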